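# On the Sensitivity of Clipped Local Iterations in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning, a client may run $E$ local iterations, clip its full-batch gradient at a threshold $\zeta$ in each, and add noise once at the end. With learning rate $\eta$, the noise is calibrated to the whole distance $\eta\zeta E$ that the model can travel. We ask how far one record can actually move the result. For smooth convex losses whose gradient has sensitivity $\xi$, we prove three results. 1) With $L_2$ clipping, the sensitivity is at most $\eta E\xi+O(\eta\zeta\log E)$ in every dimension, and the logarithm is necessary even in the plane. 2) The largest factor by which $L_2$-clipped iterations amplify a perturbation is $\exp(\Theta(E^{3/5}))$. 3) With $L_1$ clipping in dimension $p$, an exponentially small $\xi$ already gives sensitivity of order $\eta\zeta\min\{E,\sqrt{pE}\}$, which is tight when the initial gradient is $O(\zeta)$. So on large local datasets the usual factor $E$ almost disappears under $L_2$ clipping, while it is unavoidable under $L_1$ clipping in high dimension.

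**Index Terms:** Federated Learning, Differential Privacy, Gradient Clipping, Sensitivity, Algorithmic Stability.

## I. Introduction

Federated learning (FL) keeps records on the clients, and differential privacy (DP) limits what the uploaded models reveal about them. The noise that DP requires is proportional to the sensitivity of an upload, which is the largest change that one record can cause.

Fu et al. [1] study a version of FedAvg [2] in which a client performs $E$ full-batch local iterations (LIs) and then perturbs the result. They bound the sensitivity by summing over the LIs, so their noise variance carries a factor $E^2$. Their implementation enforces this bound by clipping the full-batch gradient in the $L_1$ norm at every LI.

That bound would remain valid if the client's entire dataset were replaced. One record, however, changes the gradient at a given point by only $\xi$, which is typically inversely proportional to the dataset size. Without clipping, gradient steps on smooth convex losses are non-expansive, and the $L_2$ sensitivity is at most $\eta E\xi$ [3]. Clipping destroys non-expansiveness. So what is the sensitivity of $E$ clipped LIs?

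Our contributions are as follows.

- We show that $L_2$ clipping adds only $O(\log E)$ step lengths to the unclipped bound $\eta E\xi$. We give a matching example in the plane.
- We show that $L_2$-clipped LIs are nevertheless highly unstable at small scales, with worst-case amplification $\exp(\Theta(E^{3/5}))$.
- We show that under $L_1$ clipping, two almost identical losses can produce results $\min\{E,\sqrt{pE}\}$ step lengths apart, up to a constant. We prove a corresponding upper bound.

Sec. II reviews earlier work, and Sec. III collects preliminaries. Sec. IV describes the algorithm, Sec. V presents the analysis, and Sec. VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Differential Privacy in FL

Clipping is the standard way to bound sensitivity in private learning [4]. Fu et al. [1] use their $O(E)$ sensitivity bound to tune the number of LIs. Their proof for the Laplace mechanism compares gradients at two different iterates. Its gradient "sensitivity" must therefore bound differences between gradients at different points, as $2\zeta$ does after clipping.

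### B. Stability of Gradient Descent

The non-expansiveness argument is due to Hardt et al. [3], and Wu et al. [5] apply it to output perturbation. Bassily et al. [6] show that non-smooth convex losses cost an additional $\Theta(\sqrt E)$ step lengths. Attia and Koren [7] prove that accelerated gradient descent is exponentially unstable. We borrow their idea of choosing the curvature adversarially along a trajectory.

### C. Stability under Clipping

Convergence rates for clipped gradient descent are given in [8]. For convex losses, Kong and Ribero [9] bound the Lipschitz constant of a clipped step by $\sqrt2$, which compounds to $2^{E/2}$. Taheri and Thrampoulidis [10] analyze the stability of normalized gradient descent, but their comparison run reuses the step sizes of the original run. In a sensitivity bound, each run must compute its own. Recent stability analyses of clipping treat stochastic non-convex and minimax problems [11], [12].

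We know of no earlier tight bound for clipped full-batch iterations. Among our tools, monotonicity of the gradient norm is known (see [13]), and Lemma 2 adapts the energy method of Nochetto et al. [14] to explicit steps. Table I lists the notation.

**Table I: Notations**

| Symbol | Description |
|---|---|
| $p$ | dimension of the parameter |
| $E$ | number of LIs per upload |
| $T_l$ | number of uploads by client $l$ |
| $q,\ \zeta$ | clipping norm ($q=1$ or $2$) and threshold |
| $\eta,\ \tau$ | upper bound on the $E$ learning rates, and their sum |
| $\lambda$ | smoothness constant |
| $\xi$ | sensitivity of the gradient at a fixed point |
| $\Xi_q$ | sensitivity of $E$ clipped LIs |

## III. Preliminaries

### A. Differential Privacy

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\tilde{\mathcal D})\in S]+\delta$$
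for all neighbors $\mathcal D,\tilde{\mathcal D}$ and all events $S$.

### B. Smooth Convex Functions

We write $|\cdot|$ for the Euclidean norm. A function is $b$-smooth if its gradient is $b$-Lipschitz. A convex $b$-smooth function $f$ with gradient $g$ satisfies
$$f(y)-f(x)-\langle g(x),y-x\rangle\ge\frac{|g(x)-g(y)|^2}{2b}.\tag{1}$$
Adding two copies of (1) gives co-coercivity:
$$|g(x)-g(y)|^2\le b\langle g(x)-g(y),x-y\rangle.$$
We also use the converse of (1).

**Extension theorem** ([15] for finite sets, [16] in general). *If values $f$ and vectors $g$ on a subset of $\mathbb R^p$ satisfy (1) for all pairs of points, then they are the values and gradients of a convex $b$-smooth function on $\mathbb R^p$.*

## IV. Client Based DP-FedAvg with Clipping

### A. Algorithm Framework

A selected client with local loss $f$ receives $\theta_0$ from the server and computes
$$\theta_{k+1}=\theta_k-\eta_k\frac{\nabla f(\theta_k)}{\max\{1,\|\nabla f(\theta_k)\|_q/\zeta\}},\qquad 0\le k<E.\tag{2}$$
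It uploads $\theta_E$ plus noise, and the server averages the uploads. We call the sequence (2) a *run*. A tilde marks the objects of a second run.

### B. DP Mechanisms

Suppose that $\|\theta_E-\tilde\theta_E\|_q\le\Xi_q$ for all neighbors and every common starting point. Adaptive composition over $T_l$ uploads gives the following calibrations for each coordinate.

- Laplace noise of scale $T_l\Xi_1/\epsilon$ gives $(\epsilon,0)$-DP [17].
- Gaussian noise of standard deviation $3\Xi_2\sqrt{T_l\log(1/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP when $\epsilon\le\log(1/\delta)$ [18].

Summing step lengths gives $\Xi_q\le2\zeta\tau$.

## V. Sensitivity Analysis of Clipped Local Iterations

### A. Definitions and Assumptions

**Assumption 1.** The losses $f,\tilde f$ are convex and $\lambda$-smooth, and $0<\eta_k\le\eta\le1/\lambda$.

**Assumption 2.** $\|\nabla f(\theta)-\nabla\tilde f(\theta)\|_q\le\xi$ for all $\theta$.

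**Assumption 3.** The initial gradients of both runs have Euclidean norm at most $G\in[\zeta,\infty]$. The choice $G=\infty$ imposes nothing.

**Definition 1.** $\Xi_q$ is the supremum of $\|\theta_E-\tilde\theta_E\|_q$ over all pairs of runs that satisfy these assumptions and share their starting point and learning rates. We put
$$\Lambda=\log\min\{G/\zeta,\ 3+\lambda\tau\}.$$

For example, if $f$ averages $n$ losses whose gradients have $L_q$ norm at most $G$, then Assumption 2 holds with $\xi=2G/n$.

### B. Upper Bounds

The lemmas use units in which $\lambda=\zeta=1$. To obtain these units, replace $f(\theta)$ by $\lambda\zeta^{-2}f(\zeta\theta/\lambda)$. Then $\eta,\tau,\xi,G$ become $\lambda\eta,\lambda\tau,\xi/\zeta,G/\zeta$, and distances are multiplied by $\lambda/\zeta$. When needed, a run is continued past its end with learning rate $\eta$.

Define
$$g_k=\nabla f(\theta_k),\quad m_k=\max\{1,\|g_k\|_q\},\quad h_k=\eta_k/m_k,\quad t_k=\sum_{j<k}h_j.$$
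For $t\in[t_k,t_{k+1})$, put $x(t)=\theta_k-(t-t_k)g_k$, $g(t)=g_k$ and $m(t)=m_k$. Let $\ell_t$ be the tangent plane of $f$ at $\theta_k$.

We call $\sigma(t)=\int_0^tm$ the *clock* of the run. The run ends when its clock reads $\tau$, and $x$ moves at most one unit of $L_q$ distance per unit of clock. Two runs stay close at equal times $t$. The difficulty is to compare their clocks.

**Lemma 1 (Monotone gradients).** *Every run satisfies*
$$0\le\langle g_k-g_{k+1},g_k\rangle\le\tfrac{1+\eta}2\left(|g_k|^2-|g_{k+1}|^2\right).$$
*In particular, $|g_k|$ is non-increasing and $\langle g_k,g_{k+1}\rangle\ge|g_{k+1}|^2$. Moreover,*
$$\frac{\max\{1,|g_0|\}}{\max\{1,|g_k|\}}\le\min\{G,1+\sigma(t_k)\}.$$

In the next two lemmas, the runs may have different starting points and different sequences of learning rates. Each sequence is bounded by $\eta$ and sums to $\tau$. Let $T\le\tau$ be the first time at which one run ends, and let $d(t)=|x(t)-\tilde x(t)|$.

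**Lemma 2 (Distance at equal times).** *Define the non-negative functions*
$$A=(\tilde f-\tilde\ell_t)(x),\quad B=(f-\ell_t)(\tilde x),\quad e=(f-\ell_t)(x),\quad\tilde e=(\tilde f-\tilde\ell_t)(\tilde x).$$
*For $t\le T$,*
$$d(t)^2+2\int_0^t(A+B)\le d(0)^2+2\int_0^t(e+\tilde e)+2\xi\int_0^td.$$
*Both $2\int_0^Te$ and $2\int_0^T\tilde e$ are at most $\eta^2(1+2\log\min\{G,1+\tau\})$.*

**Lemma 3 (Distance at equal clocks).** *Let $q=2$, $\tilde f=f$ and $\rho>0$. Put $L=\log\min\{G,1+\tau+\rho+\eta\}$. The end points of the two runs are at distance at most*
$$\frac\rho2+\frac{d(0)^2+2\eta^2(1+2L)}{2\rho}+(1+\eta)(\rho+\eta)L.$$

We return to the original units.

**Theorem 1.** *Under Assumptions 1–3,*
$$\Xi_2\le\xi\tau+\eta\zeta(3+12\Lambda),\tag{3}$$
$$\Xi_1\le4\sqrt p\,(1+\sqrt{\lambda\tau})\left(\xi\tau+\eta\zeta\sqrt{1+\Lambda}\right).\tag{4}$$

The first term of (3) is exactly the unclipped bound. The second term does not vanish with $\xi$. The next theorem gives a bound that does.

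**Theorem 2.** *Under Assumptions 1 and 2, for an absolute constant $C$,*
$$\Xi_2\le\xi\tau\exp\left(C(1+\lambda\tau)^{3/5}\right).$$

### C. Lower Bounds

From now on $\eta_k=\eta$, and $\beta=\lambda\eta\in(0,1]$ is fixed. The constants $c,p_0>0$ and all implied constants may depend on $\beta$. Each statement holds for all sufficiently large $E$, with a threshold that does not depend on $p$.

**Theorem 3.** *If $p\ge3$ and $G\ge3\zeta$, then*
$$\liminf_{\xi\to0}\frac{\Xi_2}{\eta\xi}\ge\exp(cE^{3/5}).$$

**Theorem 4.** *Fix $K\ge1$. If $p\ge2$, $G=\infty$ and $\xi\ge\zeta E^{-K}$, then $\Xi_2\ge c\,\eta\zeta\log E$.*

**Theorem 5.** *If $p\ge p_0$, $G\ge3\zeta$ and $\xi\ge\zeta2^{-E/2}$, then $\Xi_1\ge c\,\eta\zeta\min\{E,\sqrt{pE}\}$.*

In all three constructions $\tilde f-f$ is convex. The examples therefore arise from neighboring datasets with convex record losses: take $n$ records with loss $f$, and replace one by a record with loss $f+n(\tilde f-f)$.

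### D. Asymptotic Analysis

#### 1) Tight Rates

**Corollary 1.**

1. *If $p\ge2$, $G=\infty$ and $\zeta E^{-K}\le\xi\le\zeta$, then $\Xi_2=\Theta(\eta E\xi+\eta\zeta\log E)$.*
2. *If $p\ge3$ and $G\ge3\zeta$, then $\sup_{\xi>0}\Xi_2/(\eta\xi)=\exp(\Theta(E^{3/5}))$.*
3. *If $p\ge p_0$, $G=3\zeta$ and $\zeta2^{-E/2}\le\xi\le\zeta/E$, then $\Xi_1=\Theta(\eta\zeta\min\{E,\sqrt{pE}\})$.*

*Proof.* Taking $f=0$ and a linear $\tilde f$ gives $\Xi_2\ge\eta E\xi$ for $\xi\le\zeta$. Combine this with Theorems 1–5 and $\Xi_1\le2\eta\zeta E$. ∎

#### 2) Case Study

Take $G=3\zeta$ and $\xi=\zeta/E$, which corresponds to a client with $\Theta(E)$ records.

For the Gaussian mechanism with $L_2$ clipping, (3) gives $\Xi_2=O(\eta\zeta)$. The factor $E^2$ in the noise variance of [1] can therefore be dropped.

For the Laplace mechanism with $L_1$ clipping, calibrating to the true sensitivity replaces $E^2$ by $\Theta(\min\{E^2,pE\})$. When $p\ge E$, the calibration in [1] is optimal up to a constant.

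**Remark.** In the same setting, the result of $L_2$-clipped LIs has $L_1$ sensitivity at most $\sqrt p\,\Xi_2=O(\eta\zeta\sqrt p)$. So for $p_0\le p\ll E^2$, even the Laplace mechanism needs less noise under $L_2$ clipping than under $L_1$ clipping, although $L_2$ clipping permits longer steps.

## VI. Conclusion

Clipping makes local gradient descent unstable on smooth convex losses. Under $L_2$ clipping the instability stops after logarithmically many step lengths. Under $L_1$ clipping it can grow to a constant fraction of the whole path.

Our results are worst-case sensitivity bounds for full-batch clipping, and we have not optimized constants. They do not cover per-record clipping, non-convex losses, or the convergence rate of the federated algorithm. For $L_1$ clipping, our bounds may differ by $\sqrt{\log E}$ when $G=\infty$, and we do not claim that (4) is tight for $\xi\gg\zeta/E$.

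## Appendix A: Proofs of Lemmas 1–3

Symbols introduced in an appendix are local to it unless stated otherwise.

*Proof of Lemma 1.* Let $z=\langle g_k-g_{k+1},g_k\rangle$. Co-coercivity gives $z\ge0$ and $|g_k-g_{k+1}|^2\le\eta z$. Hence
$$|g_k|^2-|g_{k+1}|^2=2z-|g_k-g_{k+1}|^2\ge(2-\eta)z.$$
The first claim follows because $1/(2-\eta)\le(1+\eta)/2\le1$. The last claim follows from $|g_0|-|g_k|\le|\theta_0-\theta_k|\le\sigma(t_k)$. ∎

*Proof of Lemma 2.* By the definitions,
$$\langle g-\tilde g,x-\tilde x\rangle=A+B-e-\tilde e+(f-\tilde f)(x)-(f-\tilde f)(\tilde x).$$
The left side is the derivative of $-d^2/2$, and $f-\tilde f$ is $\xi$-Lipschitz. Integration gives the first claim.

By convexity along the $k$-th segment, $e(t)\le(t-t_k)\langle g_k-g_{k+1},g_k\rangle$. Lemma 1 then gives
$$2\int_{t_k}^{t_{k+1}}e\le h_k^2\left(|g_k|^2-|g_{k+1}|^2\right)\le\eta^2\int_{|g_{k+1}|^2}^{|g_k|^2}\frac{du}{\max\{1,u\}}.$$
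Sum over $k$ and apply the last claim of Lemma 1. The same argument bounds $\tilde e$. ∎

*Proof of Lemma 3.* By symmetry, assume $\sigma(T)=\tau$. The second run has $\tau-\tilde\sigma(T)$ units of clock left, so the final distance is at most
$$d(T)+\int_0^T(m-\tilde m).\tag{5}$$

Let $X(s)$ and $M(s)$ denote $x$ and $m$ as functions of the clock. The function $M$ is non-increasing. Fix $t\le T$, and put $s=\sigma(t)$ and $\underline m=M(s+\rho+\eta)$. We claim that
$$(1+\eta)\underline m-\eta M(s)\le A(t)/\rho+\tilde m(t).\tag{6}$$

If $\underline m=1$, the left side is at most $1$ and (6) holds. Otherwise, every segment $k$ traversed during the clock interval $[s,s+\rho]$ has
$$M(s)\ge|g_k|\ge|g_{k+1}|\ge\underline m>1.$$
By convexity and Lemma 1, the decrease of $f$ per unit of clock on such a segment is at least
$$\frac{\langle g_{k+1},g_k\rangle}{|g_k|}\ge|g_k|-(1+\eta)(|g_k|-|g_{k+1}|)\ge(1+\eta)\underline m-\eta M(s).$$
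The tangent plane of the other run limits the total decrease:
$$f(X(s+\rho))\ge\tilde\ell_t(X(s+\rho))\ge f(X(s))-A(t)-\rho\,\tilde m(t).$$
This proves (6).

Rewrite (6) as $m-\tilde m\le A/\rho+(1+\eta)(M(s)-\underline m)$. Since $dt=ds/M(s)$ and $1-u\le\log(1/u)$,
$$\int_0^T(M(s)-\underline m)\,dt\le\int_0^\tau\log\frac{M(s)}{M(s+\rho+\eta)}\,ds=\int_0^{\rho+\eta}\log\frac{M(s)}{M(s+\tau)}\,ds.$$
By Lemma 1, the last integral is at most $(\rho+\eta)L$. So (5) is at most
$$\frac\rho2+\frac{d(T)^2+2\int_0^TA}{2\rho}+(1+\eta)(\rho+\eta)L.$$
Apply Lemma 2 with $\xi=0$. ∎

## Appendix B: Proof of Theorem 1

We use units with $\lambda=\zeta=1$.

*Proof of (3).* Let $\operatorname{clip}(v)=v/\max\{1,|v|\}$, and let $\Phi_s$ be the flow of the Lipschitz vector field $-\operatorname{clip}(\nabla f)$. Runs converge to this flow as their learning rates tend to zero.

Compare the given run with such finer runs, using Lemma 3 with $\rho=\eta$. This gives
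$$|\theta_E-\Phi_\tau(\theta_0)|\le\eta(3/2+6\Lambda).\tag{7}$$
The same holds for $\tilde f$ and its flow $\tilde\Phi$.

Next take two starting points $a,b$, and let $m_{ab}=\max\{1,|\nabla f(a)|,|\nabla f(b)|\}$. Apply Lemma 3 with $L\le\log m_{ab}$, let $\eta\to0$, and optimize $\rho$. For all $s\ge0$,
$$|\Phi_s(a)-\Phi_s(b)|\le\sqrt{1+2\log m_{ab}}\;|a-b|\le m_{ab}|a-b|.\tag{8}$$

Put $y(s)=\tilde\Phi_s(\theta_0)$ and $\hat m=\max\{1,|\nabla f(y(s))|\}$. The Lipschitz curve $s\mapsto\Phi_{\tau-s}(y(s))$ joins $\Phi_\tau(\theta_0)$ to $\tilde\Phi_\tau(\theta_0)$. Apply (8) to the points $y(s+\varepsilon)$ and $\Phi_\varepsilon(y(s))$, and let $\varepsilon\to0$. The speed of the curve is thus at most
$$\hat m\,\big|\operatorname{clip}\nabla f(y(s))-\operatorname{clip}\nabla\tilde f(y(s))\big|.$$

The local Lipschitz constant of $\operatorname{clip}$ at $v$ is at most $1/\max\{1,|v|\}$. On the segment between the two gradients, this is at most $(1+\xi)/\hat m$. Hence
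$$|\Phi_\tau(\theta_0)-\tilde\Phi_\tau(\theta_0)|\le\xi(1+\xi)\tau.$$
Apply this bound to consecutive functions $f+(j/N)(\tilde f-f)$, $0\le j\le N$, and let $N\to\infty$. The right side improves to $\xi\tau$. Adding (7) for both losses proves (3).

*Proof of (4).* Put $Q=\eta\sqrt{2+4\Lambda}$, $R=Q+2\xi\tau$ and $D=\max_{t\le T}d(t)$. Lemma 2 gives $D^2\le Q^2+2\xi\tau D$, so $D\le R$. It then also gives $2\int_0^TB\le R^2$ and $2\int_0^T\tilde e\le R^2$.

By (1) and the triangle inequality, $|g-\tilde g|\le\sqrt{2B}+\xi+\sqrt{2\tilde e}$. Therefore
$$|\sigma(T)-\tilde\sigma(T)|\le\sqrt p\int_0^T|g-\tilde g|\le\sqrt p\,(2R\sqrt\tau+\xi\tau).$$
The final $L_1$ distance exceeds this by at most $\sqrt p\,R$. It is thus at most $2\sqrt p\,(1+\sqrt\tau)R$, which implies (4). ∎

## Appendix C: Proof of Theorem 2

We again take $\lambda=\zeta=1$.

**Step 1: Linearization.** The end point of the run on $f+s(\tilde f-f)$ is Lipschitz in $s\in[0,1]$. It suffices to bound its pointwise Lipschitz constant. We may therefore fix $f$ and let $\xi\to0$, so that $|g_k-\tilde g_k|=O(\xi)$ for $k\le E$.

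Let $k_*$ be the first index at which both gradient norms are at most $1$, or $E$ if there is none. By Lemma 1, no clipping occurs from $k_*$ on. These steps are non-expansive and add at most $\xi\tau$ to the distance.

For $k<k_*$ and small $\xi$, both gradient norms are at least $1$. Indeed, $|g_k|<1$ would force $|\tilde g_k|<1$, and $|g_k|>1$ forces $|\tilde g_k|>1$. If $|g_k|=1$, then $|\tilde g_k|>1$ by the definition of $k_*$.

Put $n_k=g_k/|g_k|$, $P_k=I-n_kn_k^\top$ and $\delta_k=\tilde\theta_k-\theta_k$. By co-coercivity, $v=\nabla f(\tilde\theta_k)-\nabla f(\theta_k)$ equals $H_k\delta_k$ for a matrix $0\preceq H_k\preceq I$. Namely, take $H_k=vv^\top/\langle v,\delta_k\rangle$, or $0$ if $v=0$. For small $\xi$,
$$\delta_{k+1}=J_k\delta_k+w_k,\qquad J_k=I-h_kP_kH_k,\qquad|w_k|\le2\eta_k\xi.$$
It remains to bound every product of consecutive matrices $J_k$ by $\exp(O((1+\tau)^{3/5}))$.

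**Step 2: Turning reduces the gradient norm.** For $i<l$, convexity and Lemma 1 give
$$\sum_{k=i}^{l-1}h_k\langle g_i,g_k\rangle\ge f(\theta_i)-f(\theta_l)\ge\sum_{k=i}^{l-1}h_k\langle g_{k+1},g_k\rangle\ge(t_l-t_i)|g_l|^2.$$
Since $|g_k|\le|g_i|$, it follows that
$$\sum_{k=i}^{l-1}h_k|g_k-g_i|^2\le2(t_l-t_i)\left(|g_i|^2-|g_l|^2\right).$$

Suppose $i\le j<l$ and $t_l-t_j\ge t_j-t_i$. Average the inequality $|g_i-g_j|^2\le2|g_k-g_i|^2+2|g_k-g_j|^2$ over $j\le k<l$ with weights $h_k$. Using the last display for both $i$ and $j$, we get
$$|g_i-g_j|^2\le12\left(|g_i|^2-|g_l|^2\right).\tag{9}$$

**Step 3: Windows.** Consider a block of consecutive indices $k<k_*$ on which $2^\nu\le|g_k|<2^{\nu+1}$. Its duration $U=\sum h_k$ is at most $2^{-\nu}\tau$. Put $r=(1+U)^{1/5}$.

From the start of the block, cut the continued run into windows of duration between $r$ and $2r$. Let them start at $i_0<i_1<\cdots$. At most $1+U/r$ windows meet the block.

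Apply (9) with $l=i_{j+3}$. For indices of the block with $i_j\le k\le i_{j+1}$,
$$|n_k-n_{i_j}|^2\le\phi_j^2:=48\cdot4^{-\nu}\left(|g_{i_j}|^2-|g_{i_{j+3}}|^2\right).$$
Telescoping gives $\sum_j\phi_j^2\le576$.

**Step 4: Growth in one window.** Drop indices and consider $\delta^+=\delta-hPv$, where $v=H\delta$. Since $\langle v,\delta\rangle\ge|v|^2$,
$$\langle Pv,\delta\rangle\ge|Pv|^2+\langle n,v\rangle^2-\langle n,v\rangle\langle n,\delta\rangle\ge|Pv|^2-\tfrac14\langle n,\delta\rangle^2.$$
As $h\le1$, this gives
$$|\delta^+|^2\le|\delta|^2-h|Pv|^2+\tfrac h2\langle n,\delta\rangle^2.\tag{10}$$

Put $a=\langle n_{i_j},\delta\rangle$ and $V=|\delta|^2+r^2a^2$. Then $|a^+-a|\le h\phi|Pv|$ and $|\langle n,\delta\rangle|\le|a|+\phi|\delta|$.

If $r\phi\le1/2$, we obtain
$$V^+-V\le h\left(a^2+\phi^2|\delta|^2+2r^2\phi|a||Pv|-\tfrac34|Pv|^2\right)\le h\left(r^{-2}+2r^2\phi^2\right)V.$$
Passing to the next window's reference direction multiplies $V$ by at most $(1+r\phi)^2\le\exp(1/r+r^3\phi^2)$.

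If $r\phi>1/2$, then (10) shows that $|\delta|^2$ grows by at most $e^r$ over the window. Including the change of reference, $V$ grows by at most $(1+r^2)e^r\le\exp(12r^3\phi^2)$.

In both cases, window $j$ multiplies $V$ by at most $\exp(3/r+12r^3\phi_j^2)$.

**Step 5: Summation.** Over the block, $|\delta|^2$ grows by at most
$$(1+r^2)\exp\left(O(1+U/r^2+r^3)\right)=\exp\left(O((1+U)^{3/5})\right).$$
By Lemma 1, any range of consecutive indices below $k_*$ splits into $O(\log(2+\tau))$ blocks with distinct $\nu\ge0$. The sum of $(1+2^{-\nu}\tau)^{3/5}$ over these blocks is $O((1+\tau)^{3/5})$. ∎

## Appendix D: Proof of Theorem 3

Appendices D–F share the following conventions. We rescale so that $\eta=\zeta=1$, and losses must then be $\beta$-smooth. Functions on a subspace are extended to $\mathbb R^p$ by orthogonal projection. We fix a convex $4$-smooth function $\chi$ with $\chi'=-1$ on $(-\infty,1/8]$ and $\chi'=0$ on $[3/8,\infty)$.

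**Step 1: A helical run.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Put $b=\beta/2$, $\omega=E^{-1/5}$ and $\phi=\omega^2/2$. Starting from $\theta_0=0$ and $f_0=0$, define for $0\le k<E$
$$n_k=(\cos\phi,\ e^{\mathrm ik\omega}\sin\phi),\qquad m_k=2-k/E,\qquad g_k=m_kn_k,$$
$$\theta_{k+1}=\theta_k-n_k,\qquad f_{k+1}=f_k-m_k+\tfrac1{2E}.$$

Let $Q_{ij}=f_j-f_i-\langle g_i,\theta_j-\theta_i\rangle$ and $s=|i-j|$. For $j<i$, summation gives $Q_{ij}\ge s^2/(2E)$. For $j>i$, use $1-\langle n_i,n_k\rangle\le\phi^2\omega|k-i|=|k-i|/(4E)$ to get
$$Q_{ij}=\frac{s^2}{2E}-m_i\sum_{k=i}^{j-1}\left(1-\langle n_i,n_k\rangle\right)\ge\frac{s^2}{4E}.$$
Also $|g_i-g_j|^2\le s^2(1/E+2\phi\omega)^2\le4s^2E^{-6/5}$. For large $E$, these data therefore satisfy (1) strictly whenever $i\ne j$.

**Step 2: Curvature along the helix.** Let $R$ multiply the complex coordinate by $e^{\mathrm i\omega}$, so that $n_k=R^kn_0$. Put
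$$\kappa=b/5,\qquad\delta=(1,\ \mathrm i\kappa/\omega),\qquad\gamma=\frac{\langle n_0,\delta\rangle}{\langle n_0,R\delta\rangle},\qquad z=\delta-\gamma R\delta.$$
Then $z\perp n_0$. As $E\to\infty$,
$$\gamma=\left(1-\tfrac\kappa\omega\tan\phi\sin\omega\right)^{-1}=1+\left(\tfrac\kappa2+o(1)\right)\omega^2,$$
$$|z|\to\kappa,\qquad\langle z,\delta\rangle\to\tfrac12\kappa^2(1-\kappa)>0.$$

Let $u=z+(b/4)n_0$ and $H=uu^\top/\langle u,\delta\rangle$. For large $E$, this matrix is positive semidefinite, and $\|H\|\le0.41b+o(1)<b/2$. Put $H_k=m_kR^kHR^{-k}$.

On a small ball around each $\theta_k$, $k<E$, prescribe the quadratic with value $f_k$, gradient $g_k$ and Hessian $H_k$ at $\theta_k$. Inequality (1) holds within each ball because $0\preceq H_k\preceq bI$. It holds between sufficiently small balls by strictness. The extension theorem yields a convex $b$-smooth $f$ whose run is the helix.

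The Jacobian of step $k$ is $J_k=I-P_kH_k/m_k$, where $P_k=I-n_kn_k^\top$. It satisfies
$$J_kR^k\delta=R^k(\delta-z)=\gamma R^{k+1}\delta.$$
Write $\Pi_k=J_{E-1}\cdots J_k$ and $\Pi_E=I$. Then
$$\|\Pi_0\|\ge\gamma^E=\exp\left((\kappa/2+o(1))E^{3/5}\right).$$

**Step 3: The neighboring loss.** Put $S_k=\Pi_{k+1}P_k/m_k$. Telescoping gives $\Pi_0=I-\sum_kS_kH_k$, so some $k$ has $\|S_k\|\ge(\gamma^E-1)/E$.

The unit vectors within $45^\circ$ of $(-1,0)$ contain a fixed basis. So one of them, $w$, has $|S_kw|=\Omega(\gamma^E/E)$. Hence some partial sum $\sum_{j\le l}S_jw$ also has norm $\Omega(\gamma^E/E)$.

Let $\tilde f=f+\xi\chi(\langle w,\theta-\theta_l\rangle)$. For small $\xi$, all assumptions hold. Every step increases $\langle w,\theta_k\rangle$ by at least $1/2$. So the added gradient is $-\xi w$ near $\theta_0,\dots,\theta_l$ and zero near the later iterates. Therefore
$$\tilde\theta_E-\theta_E=\xi\sum_{j\le l}S_jw+o(\xi).\qquad∎$$

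## Appendix E: Proof of Theorem 4

It suffices to treat $\xi=E^{-K}$. The idea is to lead both runs along a zigzag on which one run repeatedly takes an extra oblique step and falls behind.

Let $\mathcal C$ be the closed cone of planar vectors within $30^\circ$ of $u_0=(1,0)$. Let $u_\pm=(c_0,\pm s_0)$, where $c_0=\cos10^\circ$ and $s_0=\sin10^\circ$. Put $b=\beta/\log^2E$.

We start from $f=-E^{1/4}\langle u_0,\theta\rangle$ and add $O(\log E)$ convex $b$-smooth terms, one at a time. We take $\theta_0=0$ and $\tilde f=f+\xi\chi(\langle u_+,\theta\rangle)$. Both losses are then $\beta$-smooth for large $E$. All steps will be unit vectors in $\mathcal C$, so $\chi$ affects only the first step.

At each stage we mark two iterates, $\theta_i$ and $\tilde\theta_j$, with *offset* $\delta=\tilde\theta_j-\theta_i$. The negative gradient of the function built so far equals one vector $F\in\mathcal C$ on both $\theta_i+\mathcal C$ and $\tilde\theta_j+\mathcal C$. Write $u=F/|F|$.

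Initially $i=j=1$ and $|\delta|=\Theta(\xi E^{-1/4})$. Advancing the mark $i$ by one subtracts $u$ from $\delta$. Advancing $j$ adds $u$.

**Step 1: Turns.** Let $w\in\mathcal C$ be a unit vector, and let $F_1=F-\nu w\in\mathcal C$ with $\nu>0$ and $|F_1|\ge1$. Put $u_1=F_1/|F_1|$, and suppose
$$\kappa:=\langle w,u_1\rangle-|\langle w,\delta\rangle|>0.$$
We claim that one added term changes $F$ to $F_1$ and preserves $\delta$, while both marks advance by $N=\lceil\nu/(b\kappa)\rceil$.

Prescribe the negative gradient $F-(k/N)\nu w$ at both $\theta_{i+k}$ and $\tilde\theta_{j+k}$, for $0\le k\le N$. The runs then take identical unit steps. Each step increases $\langle w,\cdot\rangle$ by at least $\langle w,u_1\rangle$.

Let $I_k$ be the interval with end points $\langle w,\theta_{i+k}\rangle$ and $\langle w,\tilde\theta_{j+k}\rangle$. These intervals are in increasing order, with gaps of at least $\kappa$. Define $\psi'=k\nu/N$ on $I_k$, affine on the gaps, and constant on the two remaining half-lines.

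The term $\psi(\langle w,\theta\rangle)$ is convex and $b$-smooth, and it produces the prescribed gradients. Its gradient vanishes at all earlier iterates. It equals $\nu w$ on the cones at the new marks. This proves the claim.

**Step 2: Steering.** Suppose $|\delta|\le\rho<1$, and fix $\alpha_0\in(0,10^\circ]$ with $\cos2\alpha_0>\rho$. To rotate $u$ by an angle $\alpha\le\alpha_0$, let $w$ be $u$ rotated by $\alpha$ the opposite way, and put $\nu=|F|/(2\cos\alpha)$. Then $|F_1|\ge|F|/2$ and $\kappa\ge\cos2\alpha_0-\rho$.

So $u$ can be moved between any two directions within $20^\circ$ of $u_0$ without changing $\delta$. This takes $O_\rho(1)$ turns of $O_\rho(E^{1/4}/b)$ steps each.

**Step 3: Amplifying the offset.** Suppose $i=j$ and $0<d=|\delta|\le10^{-4}$. Some $w\in\{u_+,u_-\}$ has $|\langle w,\delta\rangle|\ge s_0d\ge d/6$. Exchanging the roles of the runs if necessary, assume $\langle w,\delta\rangle>0$. Put
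$$\phi=\min\{E^{1/4}d,\ \sqrt{d/24}\},\qquad\alpha=d/(24\phi).$$
For large $E$, we have $8d\le\phi\le\alpha\le1^\circ$.

Steer $u$ to angle $\alpha$ from $w$ and advance $i$, so that the offset becomes $\delta-u$. Now turn with this $w$ to the direction $u_1$ at angle $\alpha+\phi$ from $w$. The turn is allowed, because
$$\kappa=\cos(\alpha+\phi)-\cos\alpha+\langle w,\delta\rangle\ge d/6-2\alpha\phi=d/12.$$
The law of sines gives $|F_1|\ge|F|/2$ and $\nu\le2|F|\phi/\alpha$. The turn therefore takes at most $1+576|F|\phi^2/(bd^2)=O(E^{3/4}/b)$ steps.

Finally, advance $j$. Again $i=j$, and the offset is $\delta+u_1-u$. The vector $u_1-u$ has length between $0.99\phi$ and $\phi$, and it is within $12^\circ$ of vertical. So the new offset has norm at most $2\phi$, and its second coordinate has absolute value at least $\phi/2$.

Thus $d$ grows to at least $\min\{E^{1/4}d/2,\sqrt d/10\}$. After $O(K+\log\log E)$ repetitions it first exceeds $10^{-4}$. At that point $|\delta|\le10^{-2}$, and the second coordinate $y$ of $\delta$ has $|y|\ge10^{-5}$. By reflection, assume $y>0$.

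**Step 4: Accumulating a lag.** Strict concavity gives
$$\sqrt{1-y^2}+\sqrt{1-(s_0-y)^2}>1+c_0\qquad(0<y<s_0).$$
By compactness of $[10^{-5},10^{-2}]$, there is an absolute $\rho\in(1/2,1)$ with the following property. The horizontal lines at heights $y$ and $y-s_0$ cut the disc of radius $\rho$ about the origin in chords whose half-lengths $a_+,a_-<1$ satisfy $a_++a_-\ge1+c_0$.

We keep $\delta$ on these two chords, where steering is always available. Suppose $\delta=(x,y)$ lies on the upper chord.

- If $x+1\le a_+$, steer to $u_0$ and advance $j$. The offset stays on the upper chord.
- Otherwise, steer to $u_+$ and advance $i$. The new offset $(x-c_0,y-s_0)$ lies on the lower chord, since $-a_-<x-c_0<1-c_0<a_-$.

On the lower chord, use the same rule with $u_-$ in place of $u_+$ and with $a_+,a_-$ exchanged.

Make $J$ such moves, of which $J_1$ advance $i$ and $J_2$ advance $j$. The first coordinate of $\delta$ shows that $|J_2-c_0J_1|\le2$. Hence $i-j=J_1-J_2=\Omega(J)$.

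**Step 5: Counting.** We used $O(K+\log\log E+J)$ turns, and each at most halves $|F|$. Take $J=\lfloor c\log E\rfloor$ with $c$ small enough that there are at most $\frac14\log_2E$ turns. Then $|F|\ge1$ throughout, as Step 1 requires.

The construction uses $O(E^{3/4}\log^3E)<E$ steps. Afterwards both runs move in the direction $u$. So $\tilde\theta_E-\theta_E=\delta+(i-j)u$, which has norm $\Omega(\log E)$. ∎

## Appendix F: Proof of Theorem 5

Put $b=\beta/2$ and $s=\sqrt{p-1}$. We work in the plane with orthonormal basis $(1,0,\dots,0)$ and $(0,1,\dots,1)/s$. In this plane, $(x,y)$ has $L_1$ norm $|x|+s|y|$. One run will move straight. The other will oscillate slightly in $y$ and lose speed.

**Step 1: The lags.** Put $C_0=768/b$, $J=\lceil E/2\rceil$ and $r=\max\{2,\lceil\sqrt{5C_0E}/s\rceil\}$. Let $D_0=0$, and let $D_1<D_2<\cdots$ list the positive numbers of the forms
$$\frac{2^{-j}}{2r^2}\quad(1\le j\le J),\qquad i\pm\frac{j^2}{2r^2}\quad(i\in\mathbb Z,\ 1\le j\le r).$$

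Let $\Delta_k=D_{k+1}-D_k$, and let $a_k$ be the distance from $D_k$ to $\mathbb Z$. In units of $1/(2r^2)$, the gaps begin $2^{-J},2^{-J},2^{-J+1},\dots,1/2$. They then repeat the pattern $3,\dots,2r-1,2r-1,\dots,3,2$, where the dots run over odd integers. Hence, for $k\ge1$,
$$\Delta_k\le\tfrac38,\qquad\Delta_k\le3a_k,\qquad\Delta_{k-1}\le2\Delta_k,\qquad\Delta_k^2/a_k\le5/r^2.\tag{11}$$
Each unit interval contains $2r-1$ numbers of the second form, so
$$D_E\ge\frac{E-J}{2r}-1=\Omega\left(\min\{E,\sqrt{pE}\}\right).\tag{12}$$

**Step 2: The two runs.** Let $\theta_k=(k,0)$ and $\tilde\theta_k=(x_k,y_k)$, where
$$x_k=k-D_k,\qquad y_0=0,\qquad y_{k+1}=y_k+\varepsilon_k\Delta_k/s.$$
Here $\varepsilon_k=-1$ if $y_k>0$, and $\varepsilon_k=1$ otherwise. Induction with (11) gives $|y_k|\le\Delta_{k-1}/s\le2\Delta_k/s$ for $k\ge1$.

**Step 3: The loss.** The intervals $(x_k-a_k/2,\ x_k+a_k/2)$, $1\le k<E$, are disjoint and contain no integer. Define a convex $C^1$ function $W$ with $W'(0)=-2$ by
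$$W''=\frac{C_0\Delta_k^2}{s^2a_k^2}\ \text{ on the $k$-th interval},\qquad W''=0\ \text{ elsewhere}.$$
By (11), $W''\le9C_0/s^2\le b/2$ for $p\ge p_0$. The total increase of $W'$ is at most $5C_0E/(s^2r^2)\le1$, so $-2\le W'\le-1$.

At each of the points $\theta_k$ ($0\le k<E$) and $\tilde\theta_k$ ($1\le k<E$), prescribe the value $W(x)$ and the gradient $(W'(x),-\varphi)$. Take $\varphi=0$ at $\theta_k$, and
$$\varphi=\frac{\varepsilon_k|W'(x_k)|\Delta_k}{s(1-\Delta_k)}\quad\text{at }\tilde\theta_k.$$
The resulting $L_1$-clipped steps are $(1,0)$ and $(1-\Delta_k,\varepsilon_k\Delta_k/s)$, as Step 2 requires.

To check (1), give $\tilde\theta_k$ the weight $\Delta_k/s$ and $\theta_k$ the weight $0$. Take two distinct points, with data $(x,y,\varphi)$ and $(\bar x,\bar y,\bar\varphi)$, and let $\varrho$ be the larger of their weights. Then $|y|,|\bar y|\le2\varrho$ and $|\varphi|,|\bar\varphi|\le4\varrho$.

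Put $Z=W(\bar x)-W(x)-W'(x)(\bar x-x)$. This is the integral of $W''(u)|\bar x-u|$ over the range between $x$ and $\bar x$. If $\varrho>0$, that range contains half of the interval around the heavier point. So in every case $Z\ge C_0\varrho^2/8=96\varrho^2/b$.

Smoothness of $W$ also gives $Z\ge|W'(x)-W'(\bar x)|^2/b$. Averaging the two bounds and using $|\varphi(\bar y-y)|\le16\varrho^2$, we get
$$Z+\varphi(\bar y-y)\ge\frac{|W'(x)-W'(\bar x)|^2}{2b}+\frac{32\varrho^2}b\ge\frac{|W'(x)-W'(\bar x)|^2+|\varphi-\bar\varphi|^2}{2b}.$$
This is (1). The extension theorem provides a convex $b$-smooth $f$ with the prescribed data.

**Step 4: The neighboring loss.** Let $\tilde f=f+t\chi(x+y)$, where $t>0$ solves $st/(2+t+st)=\Delta_0$. Its first step from the origin lands at $\tilde\theta_1$. From then on $x+y>3/8$, so the added term has zero gradient and the run is $(\tilde\theta_k)$.

We have $t\le4\Delta_0/s$. Hence $\tilde f$ is $\beta$-smooth for large $E$, both initial gradients have norm at most $3$, and
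$$\|\nabla\tilde f-\nabla f\|_1\le t(1+s)\le8\Delta_0\le2^{-J}\le\xi.$$
Finally $\|\theta_E-\tilde\theta_E\|_1\ge D_E$, and (12) completes the proof. ∎
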